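# A grid-independent limit of proportional marginal effects for Brownian-type functional inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an input of a numerical model is a random curve, one would like to know which parts of the curve account for the output's variance. Sampling the curve on a grid yields many strongly dependent inputs, to which cooperative game allocations can be applied. The result is only meaningful if it does not depend on the grid. This question is studied here for inputs with the local behavior of Brownian motion and for smooth, nondegenerate, possibly nonlinear models. In this setting, the Shapley effects depend on the grid even in the limit: the share of a time interval can be driven to any value strictly between its closed and total Sobol' indices. If the first-order indices are bounded away from zero, no efficient, nonnegative, symmetric and additive allocation has a grid-independent limit. In contrast, the proportional marginal effects (PME) are proved to converge to one and the same probability density along every sequence of grids with vanishing, slowly varying spacing. This density is represented through a random splitting process, its boundary exponents are identified, and it is computed on analytical cases.

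## 1. Introduction

Variance-based global sensitivity analysis (GSA) apportions the variance of an output $Y=G(X)$ among the inputs of a model $G$. For dependent inputs, the usual tools are the Shapley effects [19, 21]. They are nonnegative and sum to one, but they may credit an input that the model never uses [14]. To remove this defect, Herin, Il Idrissi, Chabridon and Iooss [13] introduced the *proportional marginal effects* (PME), which rest on the proportional value [11, 18], and proved that exogenous inputs receive nothing.

The examples of [13] suggest a second advantage. Under very strong correlation, the Shapley effects of the correlated inputs become nearly equal, while the PME still reflect the model. The authors stress that their examples do not establish a general statement. The recent work [8] addresses estimation from noisy data, for a given finite set of inputs.

The most common source of very strong correlation is a *functional input*, such as a load history or a temperature profile. It can be treated as a single factor [15], but this does not tell which time periods matter. One can instead sample the curve and regard each sampled value as an input. The grid is then chosen by the analyst, and a period should not gain or lose importance because it was sampled more densely.

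Continuum limits of Shapley values are the subject of the theory of non-atomic games [3]. This theory underlies the relevance functions of [9], whose players are subintervals, and the attributions for neural operators of [22]. Its convergence results concern games in which small groups of players have a small effect. A random curve behaves differently, since one value $X_t$ can explain most of the variance while being almost redundant with its neighbors. Redundant inputs are already known to distort Shapley values in finite dimension [23].

This paper shows that the PME overcome the difficulty. For Brownian-type inputs and smooth nondegenerate models, **the PME converge to an importance density that is the same for all regular sequences of grids** (Theorem 1). They are computed from Sobol' indices alone, with no knowledge of the positions of the grid points, and yet they compensate exactly for the sampling density. Table 1 compares the indices. No earlier limit theorem of this kind for the PME is known to the author.

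| Indices, summed over an interval $A$ | Limit under grid refinement |
|---|---|
| Total Sobol' indices | Zero |
| Shapley effects | Any value strictly between $S^{\mathrm{clos}}_A$ and $S^T_A$, depending on the grids |
| **PME** | $\int_A p(t)\,dt$, **with $p$ independent of the grids** |

*Table 1: Behavior along regular sequences of grids, under Assumptions 1 and 2.*

The proof identifies the random ordering behind the PME with a reweighted process of interval splitting. Several ingredients have precedents:

- The cubic law for the variance left between two sampling points, and grids built from quantiles, go back to Sacks and Ylvisaker [20].
- Beta and product-form splitting rules appear in [1, 17], and additive recursions over random splittings in [16].
- Quadratic recurrences close to the one met here are studied in [7], and power-law blow-up for the associated differential equations in [2].

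Section 2 sets up the problem and shows that additive allocations depend on the grid. Section 3 states the main result and constructs the limit. Section 4 treats analytical cases, and Section 5 discusses limitations. All proofs are in Appendix A.

In what follows, $\mathbb E$ and $\mathbb V$ stand for expectation and variance, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Positive constants $c,C$, and those implied by $O(\cdot)$, may change from line to line. They may depend on the input, the model and the constant of Definition 1, but not on the grid index $n$, which is taken large enough.

## 2. Cooperative games for a discretized functional input

This section recalls the two allocations, specifies the inputs, models and grids, and exhibits the drawback that motivates the main result.

### 2.1. Shapley effects and proportional marginal effects

Let $T\subset\mathbb R$ be a finite union of disjoint compact intervals of positive length, called *windows*. Let $X=(X_t)_{t\in T}$ be a continuous process and $Y=G(X)$. For a closed set $F\subseteq T$, the variance left after observing $X_F$ is
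$$\mathcal L(F)=\mathbb E\,\mathbb V(Y\mid X_F).$$
The closed and total Sobol' indices of a closed set $A$ are
$$S^{\mathrm{clos}}_A=1-\mathcal L(A)/\mathbb V(Y),\qquad S^T_A=\mathcal L\big(\overline{T\setminus A}\big)/\mathbb V(Y).$$

An end of a window is *pinned* if $X$ is deterministic there, and *free* otherwise. A grid $T_n\subset T$ is a finite set containing the ends of all windows. It cuts the windows into *cells*. The set of players $D_n$ is $T_n$ without the pinned ends, and the discretized model is
$$Y_n=\mathbb E[Y\mid X_{D_n}].$$
For $B\subseteq D_n$, put $\mathcal L_n(B)=\mathcal L(B)-\mathcal L(D_n)$. The total Sobol' index of $D_n\setminus B$ in the discretized model is then $\mathcal L_n(B)/\mathbb V(Y_n)$.

Let $(r_1,\dots,r_d)$ be an ordering of $D_n$, and $B_j=\{r_1,\dots,r_j\}$. The Shapley effects of the players in a set $A$ add up to
$$\mathrm{Sh}_n(A)=\frac1{\mathbb V(Y_n)}\,\mathbb E\sum_{j=1}^d\big(\mathcal L(B_{j-1})-\mathcal L(B_j)\big)\mathbf 1\{r_j\in A\},\tag{1}$$
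where the ordering is uniformly distributed.

The PME are the proportional values of the game of total indices. Reading the orderings backward in the ratio formula of [13, Definition 3] gives
$$\mathrm{PME}_n(A)=\frac{\sum_{(r_1,\dots,r_d)}\mathbf 1\{r_1\in A\}\prod_{j=0}^{d-1}\mathcal L_n(B_j)^{-1}}{\sum_{(r_1,\dots,r_d)}\prod_{j=0}^{d-1}\mathcal L_n(B_j)^{-1}}.\tag{2}$$
Under the assumptions below, $\mathcal L_n(B)>0$ for $B\ne D_n$ (Proposition 2), so this expression is well defined.

### 2.2. Inputs, models and grids

Let $y$ denote the vector of values at the free ends. Let $\Pi_y$ be the law of independent standard Brownian bridges on the windows, joining the prescribed end values.

**Assumption 1** (Brownian-type input). The law of $X$ is proportional to
$$\exp\Big(-V(y)-\int_TU(t,x_t)\,dt\Big)\,\Pi_y(dx)\,dy.$$
Here $U$ is bounded and measurable, $V$ is $C^2$ with bounded Hessian, and $\int(1+|y|^4)e^{-V(y)}dy<\infty$.

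This covers the Brownian bridge and Brownian motion observed on windows. By Girsanov's theorem, it covers a diffusion $dX_t=\alpha(X_t)dt+dW_t$ on one interval, with a deterministic start and with $\alpha,\alpha'$ bounded and continuous. Several independent curves can be placed on different windows.

**Assumption 2** (Smooth nondegenerate model). The map $G:C(T)\to\mathbb R$ is continuously differentiable, with $G'(x)\xi=\int_Tg_t(x)\xi_t\,dt$ for a continuous $g$. Moreover:

1. $|g_t(x)-g_t(x')|\le C\big(|x_t-x'_t|+\int_T|x-x'|\big)$;
2. $\|g_t(X)-g_s(X)\|_4\le C|t-s|^{1/2}$;
3. $a(t):=\mathbb E[g_t(X)^2]$ is positive and Lipschitz on $T$.

For instance, let $G(x)=\Psi\big(\int_T\psi(t,x_t)dt\big)$, where $\Psi$ and the vector-valued $\psi$ have bounded continuous derivatives of orders one to three. For Brownian motion, only the positivity of $a$ then needs checking. Its Lipschitz property follows from a Taylor expansion in $X_t-X_s$ and a Gaussian integration by parts.

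**Definition 1** (Regular sequence of grids). A sequence $(T_n)$ is *regular* if its largest cell length tends to zero and, for some $K$,
$$|\log(h/h')|\le K|t-t'|$$
whenever two cells of the same grid have lengths $h,h'$ and midpoints $t,t'$.

Let $\mu$ be a probability measure with a positive Lipschitz density on $T$. Cutting each window $W$ into $\lceil n\mu(W)\rceil$ cells of equal $\mu$-mass gives a regular sequence, called the *quantile grids* of $\mu$. Thus one region may be sampled any fixed number of times more densely than another.

**Remark 1.** Sobol' indices are unchanged by relabeling time and by transforming each $X_t$ invertibly. The results therefore apply to the Ornstein–Uhlenbeck process and its pointwise strictly monotone transforms. Assumption 2 must then be checked in terms of the underlying Brownian motion.

### 2.3. Grid dependence of additive allocations

**Proposition 1.** *Let Assumptions 1 and 2 hold.*

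*(a) Let $A\subsetneq T$ be a closed interval of positive length. Every number strictly between $S^{\mathrm{clos}}_A$ and $S^T_A$ is the limit of $\mathrm{Sh}_n(A)$ along some regular sequence of grids.*

*(b) Suppose that $\inf_{t\in T}S^{\mathrm{clos}}_{\{t\}}>0$. Let $\phi$ be an efficient, nonnegative, symmetric and additive allocation on monotonic games, applied to the game of closed indices of $Y_n$ or to its dual. Then no measure is the weak limit of the resulting shares along all regular sequences.*

The hypothesis of (b) holds, for example, for the average of Brownian motion over $[1,2]$. A symmetric, grid-independent decomposition into nonnegative shares must therefore give up additivity, as the proportional value does.

## 3. From proportional marginal effects to an importance density

The main result is stated first. The structure of the Sobol' game is then described, and used to construct the limit.

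### 3.1. Main result

Let $b=1.6012\ldots$ be the positive root of
$$b(b+1)(b+2)=15.$$
For an end $s$ of a window, put $b_s=3$ if it is pinned and $b_s=b$ if it is free.

**Theorem 1** (Grid-independent limit). *Under Assumptions 1 and 2, there is a probability density $p$ on $T$, determined by $G$ and the law of $X$, such that*
$$\mathrm{PME}_n(A)\longrightarrow\int_Ap(r)\,dr$$
*for every interval $A\subseteq T$ and every regular sequence of grids. On each window $[s,t]$,*
$$c\,(r-s)^{b_s-1}(t-r)^{b_t-1}\le p(r)\le C\,(r-s)^{b_s-1}(t-r)^{b_t-1}.$$

A formula for $p$ is given in Eq. (7). The boundary exponents are the same for all inputs and models covered by the theorem.

**Remark 2.** Suppose that further inputs are added and form the largest exogenous subset for $Y_n$. They may be, for instance, samples of a Markov curve outside the windows read by the model. By [13, Theorem 1 and Proposition 1], they receive zero and leave the other PME unchanged. The limit is thus unaffected.

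### 3.2. Structure of the Sobol' game

A finite set $B$ cuts the windows into *gaps*. An end of a gap is *anchored* if it is pinned or belongs to $B$. A gap is *inner*, *outer* or *whole* according to whether it has two, one or no anchored ends. As a set, a gap excludes its anchored ends. If $B$ contains a free end of a window, an outer gap of length zero is counted there.

The length of a gap $I$ is written $\ell$. For $B\subseteq D_n$, its number of cells is written $m$, and their lengths $h_1,\dots,h_m$. The gap is *active* if it contains a player.

For inner gaps, put $f(I)=\mathcal L(T\setminus I)$. For active gaps, put
$$f_n(I)=\begin{cases}\mathcal L_n(D_n\setminus I)&I\text{ inner},\\ a(s)\big(4\ell^3-\sum_kh_k^3\big)/12&I\text{ outer, anchored at }s,\\ 1&I\text{ whole}.\end{cases}$$
Let $\theta\in(1/2,1)$ be the absolute constant of Lemma 2 below. Put $\varepsilon_I=\ell^{2\theta}$ for inner gaps and $\varepsilon_I=\ell^{1/2}$ for the others.

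**Proposition 2.** *Let Assumptions 1 and 2 hold, and let the grids be regular.*

*(a) The function $\mathcal L$ is continuous for the Hausdorff distance.*

*(b) For an inner gap $I=(s,t)$, assumed active in the second formula,*
$$f(I)=\frac{a(s)\ell^3}{12}\,e^{O(\ell)},\qquad f_n(I)=\frac{a(s)\big(\ell^3-\sum_kh_k^3\big)}{12}\,e^{O(\ell)}.$$

*(c) For every $B\subseteq D_n$, with sums over the active gaps of $B$,*
$$\sum_Ie^{-C\varepsilon_I}f_n(I)\le\mathcal L_n(B)\le\sum_Ie^{C\varepsilon_I}f_n(I).$$

The game is thus nearly a sum over gaps. The precision matters, because the number of factors in Eq. (2) tends to infinity. Since $2\theta>1$, the errors in (c) are summable over successive splittings. Those in (b) are not, and must be corrected.

### 3.3. Construction of the limit

The first lemma deals with the integral of Brownian motion on a uniform grid. Given $z_1>0$ and $u_0=1$, define
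$$\frac{m^3-m}{12}\,z_m=\sum_{k=1}^{m-1}z_kz_{m-k}\quad(m\ge2),\qquad \frac{4m^3-m}{12}\,u_m=\sum_{k=1}^mz_ku_{m-k}\quad(m\ge1).\tag{3}$$

**Lemma 1.** *One can choose $z_1$ so that $z_m\sim\frac52m^2$. For this choice, $(u_m)$ is regularly varying with index $b-1$. In particular,*
$$\max_{0\le k\le m}\big|u_k/u_m-(k/m)^{b-1}\big|\longrightarrow0.$$

The second lemma provides the correction. Consider two rules for splitting an interval $I\subseteq[0,1]$ into $I'$ and $I''$:

- In the *continuous rule*, the relative position of the cut follows the $\mathrm{Beta}(3,3)$ law.
- In the *lattice rule*, $[0,1]$ consists of $N$ equal cells. An interval of $m\ge2$ cells is cut after its $k$-th cell with probability
$$q_m(k)=\frac{12\,z_kz_{m-k}}{(m^3-m)z_m}.$$

**Lemma 2.** *There are absolute constants $\theta\in(1/2,1)$ and $C$ with the following property. For either rule, let $\beta$ be a measurable function on the splittable intervals with $|\beta(I)|\le|I|^\theta$. Then there is a function $\delta$, depending linearly on $\beta$, such that*
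$$\delta(I)-\mathbb E[\delta(I')+\delta(I'')]=\beta(I),\qquad|\delta(I)|\le C|I|^\theta.\tag{4}$$
*Among such $\beta$, $\sup|\delta|\to0$ as $\sup|\beta|\to0$, uniformly in $N$. For the continuous rule, $\delta$ is continuous if $\beta$ is.*

Apply Lemma 2 on each window, after rescaling, to
$$\beta(I)=\mathbb E\log\frac{a(r)\ell^3}{12f(I)}=O(\ell),$$
where $r$ is the cut of the continuous rule. With the resulting $\delta$, define
$$Z(I)=\begin{cases}\frac52\ell^2e^{\delta(I)}&I\text{ inner},\\ \ell^{b-1}&I\text{ outer},\\ 1&I\text{ whole}.\end{cases}$$
If $r$ splits $I$ into $I'$ and $I''$, put
$$\lambda(r\mid I)=a(r)\frac{Z(I')Z(I'')}{Z(I)},\qquad\Lambda(I)=\int_I\lambda(r\mid I)\,dr.\tag{5}$$

Let $(B_\tau)_{\tau\ge0}$ be the Markov process of finite sets that adds a point $r$ in each current gap $I$ at rate $\lambda(r\mid I)\,dr$. Its total jump rate is bounded. Put
$$R=\int_0^\infty\Big(\sum_{I\text{ gap of }B_\tau}\Lambda(I)-\mathcal L(B_\tau)\Big)d\tau,\qquad H(B)=\mathbb E\big[e^R\mid B_0=B\big].\tag{6}$$
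The proof of Theorem 1 shows that the integral converges absolutely and that $c\le H\le C$. For $r$ inside a window $W$, the limit density is
$$p(r)=\frac{\lambda(r\mid W)\,H(\{r\})}{\mathbb V(Y)\,H(\emptyset)}.\tag{7}$$
No grid enters this formula.

**Remark 3.** Both axioms of the proportional value survive in the limit. For $r$ in a gap $I$ of $B$, let $p_B(r)=\lambda(r\mid I)H(B\cup\{r\})/H(B)$. Conditioning on the first jump gives $\int p_B=\mathcal L(B)$, which is efficiency. By Eq. (5), $p_B(r)\,p_{B\cup\{r\}}(r')$ is symmetric in $r$ and $r'$, which is the axiom of equal proportional gains.

## 4. Illustration on analytical cases

The first two cases have explicit densities. The third is a pure interaction between two curves.

### 4.1. Average of a Brownian bridge

Let $X$ be a Brownian bridge on $[0,1]$ and $Y=\int_0^1X_t\,dt$. Then $a=1$ and $\mathcal L(B)=\sum_I\ell^3/12$. Hence $\delta=0$, $R=0$, and
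$$p(t)=30\,t^2(1-t)^2.$$
The interval $A=[0.45,0.55]$ has a limiting PME of $0.186$. Since $S^T_A=0.001$ and $S^{\mathrm{clos}}_A\approx0.818$, its limiting Shapley share can be placed anywhere between these two values.

The contrast is already visible on coarse grids. Start from the players $\{\frac14,\frac12,\frac34\}$ and add $\frac18$ and $\frac38$. The Shapley effect of $X_{3/4}$ falls from $0.300$ to $0.242$, whereas its PME moves from $0.250$ to $0.252$.

### 4.2. Average of a Brownian motion

Keep the same model, with $X$ a Brownian motion started at zero. The right end is now free, and the outer gap contributes $\ell^3/3$ to $\mathcal L$. By the definition of $b$, this equals its total rate $\Lambda(I)$. Again $R=0$, and
$$p(t)=\tfrac{15}2\,t^2(1-t)^{b-1}.$$

### 4.3. Two interacting curves

Let $Y$ be the product of the averages of two independent Brownian bridges. Assumption 2 holds with $a=1/12$. Each curve has closed index $0$ and total index $1$, so its limiting Shapley share can be any number in $(0,1)$.

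On identical grids, symmetry gives each curve a PME of $1/2$. By Theorem 1, the limit remains $1/2$ when one curve is sampled a hundred times more finely than the other.

## 5. Discussion and perspectives

The PME were designed to detect exogenous inputs. Theorem 1 gives a second reason to use them: in the setting studied here, they define a variance decomposition of the curve itself. It also makes the robustness to correlation observed in [13] precise for a class of nonlinear models, in a regime where the number of inputs diverges and neighboring inputs become redundant.

The result has several limits. It concerns population indices of $Y_n=\mathbb E[Y\mid X_{D_n}]$, and gives neither a convergence rate nor an estimator. Grids whose spacing jumps inside a window are not covered. Neither are zeros of $a$ within $T$, or models that depend on individual point values of the curve.

Beyond the positivity and Lipschitz property of $a$, the input and the model enter the proof only through Proposition 2. The theorem therefore extends to any other pair for which these facts can be established. Smoother processes and spatial fields remain open.

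## Appendix A. Proofs

### Proof of Proposition 2

Assumption 1 gives $\|\sup_T|X|\|_4<\infty$ and $\|X_t-X_s\|_4\le C|t-s|^{1/2}$.

Given its end values, the path in an inner gap is independent of the path outside. Its law has a density $e^{O(\ell)}$ with respect to the Brownian bridge. Such a change of law multiplies expectations of nonnegative variables by $e^{O(\ell)}$. The same holds for variances, which are minima of mean squares.

Suppose that $s\in F$ and that every point of $T$ is within distance $\eta$ of $F$. Applying condition 1 of Assumption 2 to $X$ and a conditionally independent copy given $X_F$ yields
$$\big\|g_s(X)-\mathbb E[g_s(X)\mid X_F]\big\|_2\le C\eta^{1/2}.\tag{8}$$

**Part (a).** Let $F_k\to F$. The variable $\mathbb E[Y\mid X_F]$ is an $L^2$ limit of bounded continuous functions of finitely many $X_t$, $t\in F$. Path continuity then gives $\limsup\mathcal L(F_k)\le\mathcal L(F)$.

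Conversely, $F_k$ eventually lies in the closed $\eta$-neighborhood $F^\eta$ of $F$. By reverse martingale convergence, it suffices to show that $\sigma(X_{F^\eta})$ decreases to $\sigma(X_F)$ up to null sets. This property is shared by equivalent laws, so one may take $U=0$ and $V(y)=|y|^2/2$.

The law is then Gaussian, and its Cameron–Martin space consists of the $H^1$ functions vanishing at the pinned ends. Among those vanishing on $F$, the ones vanishing near $F$ are dense, by the truncation $\xi\mapsto\operatorname{sign}(\xi)(|\xi|-\eta)_+$. So conditional expectations given $X_{F^\eta}$ converge strongly to those given $X_F$ on the first Wiener chaos, hence on every chaos. This proves (a).

**Part (b).** Let $F$ be $T\setminus I$ or $T_n\setminus I$. Put
$$\widetilde Y=\mathbb E[Y\mid X_{F\cup I}],\qquad\tilde g_u=\mathbb E[g_u(X)\mid X_{F\cup I}],\qquad\bar g=\mathbb E[g_s(X)\mid X_F].$$
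By Eq. (8) and condition 2, $\|g_u(X)-\bar g\|_2^2=O(\ell)$ for $u\in I$. Consequently,
$$\|\tilde g_u-\bar g\|_2^2=O(\ell),\qquad\mathbb E\tilde g_u^2=a(u)-\|g_u(X)-\tilde g_u\|_2^2=a(s)+O(\ell).$$
The identity $2xy=x^2+y^2-(x-y)^2$ then gives $\mathbb E[\tilde g_u\tilde g_{u'}]=a(s)+O(\ell)$ on $I^2$.

Let a finite set $P$ cut $I$ into pieces of lengths $l_k$. Given $X_{F\cup P}$, the variable $\widetilde Y$ is a function of the bridges on these pieces, with gradient $\tilde g$. Independent Brownian bridges on the pieces have a covariance kernel $\Gamma\ge0$, with $\iint\Gamma=\sum l_k^3/12$.

Under this Gaussian law, projection on the first chaos and the Poincaré inequality [5] give
$$\langle\mathbb E\tilde g,\Gamma\,\mathbb E\tilde g\rangle\le\mathbb V(\widetilde Y)\le\mathbb E\langle\tilde g,\Gamma\tilde g\rangle.$$
The two bounds differ by at most $\mathbb E\langle\tilde g-\bar g,\Gamma(\tilde g-\bar g)\rangle$. Returning to the true conditional law costs factors $e^{O(\ell)}$. After averaging, one obtains
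$$\mathbb E\,\mathbb V(\widetilde Y\mid X_{F\cup P})=\frac{a(s)}{12}\sum_kl_k^3+O(\ell^4).\tag{9}$$

With $F=T\setminus I$ and $P=\emptyset$, the left side is $f(I)$. With $F=T_n\setminus I$, its value at $P=\emptyset$ minus its value at $P=D_n\cap I$ is $f_n(I)$. Cells have comparable lengths, so $\ell^3-\sum h_k^3\ge c\ell^3$ for $m\ge2$. This proves (b) for short gaps. For the others, monotonicity of $\mathcal L$ bounds $f$ and $f_n$ above and below by positive constants.

**Part (c).** Suppose first that all gaps have length at most a small constant $\ell_0$. Let $O$ be the union of the active outer gaps, $\ell_*$ their largest length, and $s_I$ their anchored ends. The first claim is
$$\mathcal L_n(D_n\setminus O)=\sum_{I\subseteq O}f_n(I)+O(\ell_*^{7/2}).\tag{10}$$

Let $X^\circ$ equal $X$ outside $O$, and $X_{s_I}$ on each $I\subseteq O$. Conditions 1 and 2 give
$$Y=G(X^\circ)+\sum_{I\subseteq O}g_{s_I}(X^\circ)\int_I(X_u-X_{s_I})\,du+O(\ell_*^2)\quad\text{in }L^2.$$
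Condition on the grid values, under which the cells are independent. Up to an $X_{D_n\setminus O}$-measurable term and an $L^2$ error $O(\ell_*^2)$, one gets $Y_n=\sum_Ic_IJ_I$. Here $J_I$ is the trapezoidal approximation of the integral over $I$, and $c_I=\mathbb E[g_{s_I}(X^\circ)\mid X_{D_n}]$. The variable $c_I$ is $X_{D_n\setminus O}$-measurable, and Eq. (8) gives $\mathbb Ec_I^2=a(s_I)+O(\ell_*^{1/2})$.

Now condition on $X_{D_n\setminus O}$. Setting $U=0$ changes variances by a factor $e^{O(\ell_*)}$. The increments $\xi_I$ across the outer gaps then have a density $e^{-Q}$, where $Q$ is $\sum\xi_I^2/(2|I|)$ plus a function with uniformly bounded Hessian. The Cramér–Rao and Brascamp–Lieb [6] inequalities read
$$(\mathbb E\nabla^2Q)^{-1}\preceq\operatorname{Cov}(\xi)\preceq\mathbb E\big[(\nabla^2Q)^{-1}\big].$$
Hence $\operatorname{Cov}(\xi)$ lies between $(1\pm C\ell_*)\operatorname{diag}(|I|)$. Given $\xi$, the paths are independent Brownian bridges.

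Up to a factor $1+O(\ell_*)$, the conditional variance of $\sum c_IJ_I$ is therefore the one for independent Brownian motions, namely $\sum_Ic_I^2(4|I|^3-\sum h_k^3)/12$. This proves Eq. (10).

Given $X_B$, the paths on the inner gaps and on $O$ form independent blocks. In the corresponding ANOVA decomposition of $Y_n$, let $\sigma_k$ be the sum of the variance components containing block $k$. Let $\sigma_{kl}$ be the sum of those containing both $k$ and $l$. Average both over $X_B$. Since $j-\binom j2\le1\le j$ for $j\ge1$, one has, as in [10],
$$\sum_k\sigma_k-\sum_{k<l}\sigma_{kl}\le\mathcal L_n(B)\le\sum_k\sigma_k.$$
Only active blocks contribute. For an inner gap, $\sigma_k=f_n(I)$. For $O$, $\sigma_k$ is given by Eq. (10).

Conditioning each block on its grid values commutes with the ANOVA projections. So $\sigma_{kl}$ is at most its analog for $Y$. That analog is a quarter of the mean square of the mixed difference of $G$ obtained by resampling the two blocks.

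If resampling adds $\xi^k$ and $\xi^l$ to the path, condition 1 bounds this mixed difference by $C\int|\xi^k|\int|\xi^l|$, because $\xi^k\xi^l=0$. Thus $\sigma_{kl}\le C\ell_k^3\ell_l^3$, where $\ell_k$ is the length of block $k$. By Cauchy–Schwarz, $(\sum\ell_k^3)^2\le C\sum\ell_k^5$. Altogether,
$$\Big|\mathcal L_n(B)-\sum_If_n(I)\Big|\le C\sum_I\varepsilon_If_n(I).$$
Choose $\ell_0$ so that $C\varepsilon_I\le1/2$ here. This proves (c) when all gaps are short.

For general $B$, add players so as to cut every gap longer than $\ell_0$ into pieces with lengths in $[\ell_0/4,\ell_0]$. This can only decrease $\mathcal L_n$. The short gaps are untouched, and each long gap contributes at least a constant, which gives the lower bound. If a long gap exists, its term alone in the upper bound exceeds $\mathbb V(Y)$ once $C$ is large. ∎

### Proof of Proposition 1

**Part (a).** On the quantile grids of $\mu$, the first $j$ points of a uniform ordering converge in law to independent draws from $\mu$. The later terms of Eq. (1) contribute at most $\mathbb E\mathcal L(B_j)/\mathbb V(Y_n)$. By Proposition 2(a), this tends to zero as $n$ and then $j$ grow. Hence $\mathrm{Sh}_n(A)$ converges to the series $\mathrm{Sh}^\mu(A)$ obtained from Eq. (1) with independent draws. The same truncation shows that $\mathrm{Sh}^\mu(A)$ is continuous along any segment joining two positive densities.

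Take a Lipschitz probability density that is positive inside $A$ and zero outside. Mix it with a proportion $\eta$ of the uniform law on $T$, and let $\eta\to0$.

The first $j$ draws fall in $A$ with probability tending to one. For large $j$, they collect nearly $\mathbb V(Y)-\mathcal L(A)$. The first $j$ draws outside $A$ occur after $A$ has been densely sampled. By Proposition 2(a), they collect nearly $\mathcal L(A)$. These two amounts exhaust $\mathbb V(Y)$, so $\mathrm{Sh}^\mu(A)\to S^{\mathrm{clos}}_A$.

Exchanging $A$ and its complement gives the limit $S^T_A$. The intermediate value theorem concludes.

**Part (b).** Let $c=\inf_tS^{\mathrm{clos}}_{\{t\}}$. The game of closed indices of $Y_n$ is the sum of the symmetric game $c\,\mathbf 1\{B\ne\emptyset\}$ and a monotonic game. Duality preserves sums, symmetry and monotonicity. In both cases, each player therefore receives at least $c/|D_n|$.

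A common limit would give every closed interval $A\subseteq T$ of positive length a mass at least $c\mu(A)$ for all $\mu$, hence at least $c$. This is impossible for more than $1/c$ disjoint intervals. ∎

### Proof of Lemma 1

**Behavior on the real axis.** Comparison with the Catalan recurrence gives $z_m\le C^m$. Thus $y(x)=12\sum_mz_me^{mx}$ converges on a maximal half-line $x<x_*$, and Eq. (3) becomes
$$y'''=y'+y^2.$$
One has $y\to\infty$ as $x\uparrow x_*$. This is clear if $x_*=\infty$. Otherwise, a bounded $y$ would have bounded $y'$ and $y''$, and would extend analytically past $x_*$, contrary to Pringsheim's theorem.

Put $P=y'y^{-4/3}$ and $\eta=y'y^{-2}$. Let dots denote derivatives in the time $d\tau=y^{1/3}dx$, counted from a fixed point. Direct differentiation gives
$$(\log y)^{\boldsymbol\cdot}=P,\qquad\dot P=y''y^{-5/3}-\tfrac43P^2,\qquad\ddot P=1+\eta-\tfrac{20}9P^3-\tfrac{13}3P\dot P.$$
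Moreover, $\int\eta\,d\tau=\int y^{-2/3}\,d\log y<\infty$.

The energy $E=\frac12\dot P^2+\frac59P^4-P+1$ exceeds $\frac12\dot P^2$ and satisfies
$$\dot E=\eta\dot P-\tfrac{13}3P\dot P^2\le\eta\sqrt{2E}.$$
So $P$ and $\dot P$ are bounded, and $\int P\dot P^2\,d\tau<\infty$. Since $y\to\infty$, it follows that $\tau\to\infty$ and $\eta=Py^{-2/3}\to0$.

Any limit of time translates of $P$ solves the equation with $\eta=0$ and satisfies $P\dot P^2=0$. It is therefore the constant $(9/20)^{1/3}$. As $(y^{-1/3})'=-P/3$, the point $x_*$ is finite. Rescaling $z_1$ translates $y$, so one may take $x_*=0$. As $\sigma\downarrow0$,
$$\big(\sigma^3y,\ \sigma^4y',\ \sigma^5y''\big)(-\sigma)\longrightarrow(60,180,720).\tag{11}$$

**Analytic continuation.** The function $v(\zeta)=\sigma^3y(-\sigma\zeta)$ solves $-v'''+\sigma^2v'=v^2$. By Eq. (11), its initial data at $\zeta=1$ converge to those of $60\zeta^{-3}$. By continuous dependence for analytic differential equations, $v$ extends to $\{\frac12\le|\zeta|\le2,\ |\arg\zeta|\le\frac{3\pi}4\}$ and converges there uniformly to $60\zeta^{-3}$. Hence $y$ is analytic near $0$ in the sector $|\arg(-x)|<3\pi/4$, where $y(x)\sim60(-x)^{-3}$.

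Let $\omega\notin2\pi\mathbb Z$ be real. Since $z_1,z_2>0$, there is $\rho>0$ such that
$$|y^{(j)}(-1+i\omega)|\le y^{(j)}(-1-\rho),\qquad j=0,1,2.$$
Higher derivatives are polynomials in $y,y',y''$ with nonnegative coefficients, so the inequality holds for all $j$. The Taylor series at $-1+i\omega$ thus has radius at least $1+\rho$, and $y$ is analytic at $i\omega$.

In the variable $w=e^x$, the function is therefore analytic in a domain
$$\{|w|<1+c,\ w\ne1,\ |\arg(w-1)|>\varphi\},\qquad\varphi<\pi/2,$$
and equivalent there to $60(1-w)^{-3}$ as $w\to1$. Under these conditions, the transfer theorem [12, Corollary VI.1] gives $12z_m\sim30m^2$.

**The sequence $u_m$.** Eq. (3) gives $u_m\le(C/m)\sum_{j<m}u_j$, so $u_m$ grows at most polynomially. The series $\hat u(x)=\sum u_me^{mx}$ solves $4\hat u'''=\hat u'+y\hat u$ for $x<0$.

In the time $-\log\sigma$, the positive vector $(\hat u,\sigma\hat u',\sigma^2\hat u'')(-\sigma)$ solves a linear system whose matrix tends to
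$$M=\begin{pmatrix}0&1&0\\0&-1&1\\15&0&-2\end{pmatrix}.$$
This matrix is irreducible, with nonnegative off-diagonal entries. Its Perron eigenvalue is $b$, with eigenvector $(1,b,b(b+1))$. For large fixed $t$, the matrix $e^{tM}$ sends every nonnegative direction close to this eigenvector, and the flow over late time intervals of length $t$ tends to $e^{tM}$. Hence $\sigma\hat u'/\hat u\to b$, and $\hat u(-\sigma)$ is regularly varying at zero with index $-b$.

By Karamata's Tauberian theorem [4], the partial sums $\Sigma_m=\sum_{j\le m}u_j$ are regularly varying with index $b$. Eq. (3) now gives
$$u_m\sim\frac{15\,\Sigma_m}{2m}\int_0^1(1-x)^2\,bx^{b-1}dx=\frac{b\,\Sigma_m}m.$$
The last assertion is the uniform convergence theorem for regularly varying sequences of positive index [4]. ∎

### Proof of Lemma 2

Fix $x\in(0,1)$, replaced by the midpoint of its cell in the lattice case. Starting from $I_0=I\ni x$, split repeatedly and keep the piece containing $x$. This defines a Markov chain $(I_k)$, which is stopped if it reaches a single cell. Let $d(I)$ be the distance from $x$ to the ends of $I$.

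By Lemma 1, $q_m(k)$ is comparable to $k^2(m-k)^2/m^5$. Two facts follow for both rules:

- Each step multiplies the length by at most $2/3$ with probability at least $c$. So the expected number of steps made at lengths in any dyadic range is bounded.
- The cut of an interval $J$ falls within $\eta$ of $x$ with probability at most $C\eta/|J|$.

**Step 1: the chain forgets its start.** Let $|\psi|\le1$, and suppose that $\psi(I)=\mathbb E\psi(I_1)$ whenever $|I|>\rho$. In the lattice case, assume $\rho\ge1/N$. Let $\omega(L)$ be the oscillation of $\psi$ on $\{I:d(I)\ge L\}$, equal to zero if this set is empty. The claim is that, for an absolute $\kappa\in(0,1/2)$,
$$\omega(L)\le C(\rho/L)^\kappa.\tag{12}$$

Let $L\ge K_0\rho$, with $K_0$ large, and start from $d(I)\ge L$. Run the chain to its first interval $J_0$ of length at most $L$. The two facts give $\mathbb P(d(J_0)<\eta)\le C\eta/L$ for $\eta\le L$. So $d(J_0)\ge c_0L$ with probability at least $1/2$, for an absolute $c_0$.

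On that event, make one more step. If its cut falls in $[x-c_0L/2,\,x-c_0L/4]$, make a last step. Call the final interval $J$.

Every interval that was split has length at least $c_0L>\rho$. Consequently,
$$\psi(I)=\mathbb E\psi(J),\qquad\mathbb P(d(J)<\eta)\le C\eta/L\quad(\eta\le L).$$
Let $\nu$ be the law of an interval whose ends are independent and uniform at distances between $c_0L/4$ and $c_0L/2$ on each side of $x$. In the lattice case, these ranges contain at least two lattice points when $K_0$ is large. In the last two steps, the intervals have length at most $L$, and the relevant cuts are at distance at least $c_0L/2$ from their ends. Hence the law of $J$ dominates $c_1\nu$, with $c_1>0$ absolute.

Two starting intervals with $d\ge L$ can thus be coupled so that their final intervals $J,\tilde J$ coincide with probability at least $c_1$. Put $L'=\min(L,d(J),d(\tilde J))$. Then $\mathbb E(L/L')^{1/2}\le C_1$.

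Let $\Omega=\sup_L\omega(L)(L/\rho)^\kappa$, which is finite. For $L\ge K_0\rho$, Hölder's inequality bounds $\mathbb E[\mathbf 1\{J\ne\tilde J\}\omega(L')]$ and gives
$$\omega(L)(L/\rho)^\kappa\le\Omega\,(1-c_1)^{1-2\kappa}C_1^{2\kappa}.$$
Choose $\kappa$ so that the factor multiplying $\Omega$ is less than one. Then $\Omega\le2K_0^\kappa$, which proves Eq. (12).

**Step 2: summation over scales.** Put $\theta=1-\kappa/2$. Take a continuous partition of unity $(\chi_j)_{j\ge0}$ on $(0,1]$, with $\chi_j$ supported in $[2^{-j-1},2^{1-j}]$. Define $\beta_j(I)=\beta(I)\chi_j(|I|)$, set to zero on single cells, and
$$\psi_{j,x}(I)=\mathbb E\sum_k\frac{\beta_j(I_k)}{|I_k|},\qquad\delta_j(I)=\int_I\big(\psi_{j,x}(I)-\psi_{j,x}([0,1])\big)dx.$$
The subtracted integral is additive in $I$. Conditioning on the first cut therefore shows that $\delta_j$ solves the equation in (4) with right side $\beta_j$.

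One has $|\psi_{j,x}|\le C2^j\sup|\beta_j|$. Unless $\beta_j=0$, Step 1 applies with $\rho=2^{1-j}$. Integrating Eq. (12) over $x\in I$ gives
$$|\delta_j(I)|\le C\,2^j\min\big(2^{-j\theta},\sup|\beta|\big)\,\min\big(|I|,\ |I|^{1-\kappa}2^{-j\kappa}\big).$$
Since $1-\kappa<\theta<1$, the series $\delta=\sum_j\delta_j$ converges uniformly. Summing separately over $2^{-j}\ge|I|$ and $2^{-j}<|I|$ gives $|\delta(I)|\le C|I|^\theta$. Dominated convergence gives the assertion on $\sup|\delta|$.

Finally, $\int_I\psi_{j,x}(I)\,dx$ is the expected sum of $\beta_j$ over the whole splitting tree of $I$. For the continuous rule, this tree is an affine image of the tree of $[0,1]$, and the expected number of relevant nodes is finite. So $\delta_j$ is continuous when $\beta$ is, and so is $\delta$. ∎

### Proof of Theorem 1

Fix a regular sequence of grids. The expansion $\log\mathbb Ee^\xi=\mathbb E\xi+O(\sup|\xi|^2)$ is used for bounded variables $\xi$.

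**Step 1: the continuous rates.** For an inner gap, Eq. (5) reads
$$\frac{\Lambda(I)}{f(I)}=\mathbb E\exp\Big(\log\frac{a(r)\ell^3}{12f(I)}+\delta(I')+\delta(I'')-\delta(I)\Big),$$
with $r$ drawn from the continuous rule. The exponent is $O(\ell^\theta)$, and it is centered by the choice of $\delta$. Hence
$$\log\big(\Lambda(I)/f(I)\big)=O(\ell^{2\theta}).\tag{13}$$
For every type of gap, Eq. (5) also shows that $\Lambda(I)$ is comparable to $\ell^3$, and that $\lambda(r\mid I)/\Lambda(I)\le C/\ell$.

**Step 2: the discrete rates.** For each player $r$, let $h_r$ be the length of one fixed adjacent cell. For a gap of the grid, put $\bar h=\ell/m$. For a gap of length zero at a free end $r$, put $\bar h=h_r$. By Definition 1, all cells of a gap have length $\bar he^{O(\ell)}$.

Define
$$Z_n(I)=\begin{cases}z_m\bar h^2e^{\delta(I)+\delta_n(I)}&I\text{ inner},\\ u_m\bar h^{b-1}&I\text{ outer},\\ (u_m/m^{b-1})^2&I\text{ whole},\end{cases}$$
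where $\delta_n$ is chosen below. For active gaps, put
$$\lambda_n(r\mid I)=a(r)h_r\frac{Z_n(I')Z_n(I'')}{Z_n(I)},\qquad\Lambda_n(I)=\sum_{r\in D_n\cap I}\lambda_n(r\mid I).$$
A superscript $0$ denotes the same quantities with $\delta_n=0$.

Consider an active inner gap. The quantity $\ell^3-\sum h_k^3$ is a sum of $m^3-m$ products of three cell lengths, so it equals $\bar h^3(m^3-m)e^{O(\ell)}$. If $r$ follows the $k$-th cell, Proposition 2(b) therefore gives
$$\lambda_n^0(r\mid I)=f_n(I)\,q_m(k)\,e^{O(\ell^\theta)}.\tag{14}$$
Put
$$\beta_n(I)=\log\frac{\Lambda_n^0(I)}{f_n(I)}-\log\frac{\Lambda(I)}{f(I)}=O(\ell^\theta).$$

On gaps longer than any fixed $\ell_0$, Lemma 1 gives $\lambda_n^0(r\mid I)=h_r(\lambda(r\mid I)+o(1))$ uniformly. The Riemann sums $\Lambda_n^0(I)$ thus approach $\Lambda(I)$ uniformly on these gaps. Also $f_n-f\to0$ uniformly, by Proposition 2(a) and the compactness of the space of closed subsets of $T$. On shorter gaps, $\beta_n=O(\ell_0^\theta)$. Hence $\sup|\beta_n|\to0$.

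On each window, relabel the cells as equal, which changes lengths by bounded factors. Let $\delta_n$ be given by the lattice case of Lemma 2 for $\beta_n$. Then $\delta_n=O(\ell^\theta)$ and $\sup|\delta_n|\to0$. By Eqs. (4), (13) and (14),
$$\log\frac{\Lambda_n(I)}{f_n(I)}=\log\frac{\Lambda_n^0(I)}{f_n(I)}-\beta_n(I)+O(\ell^{2\theta})=O(\ell^{2\theta}).$$

For an outer gap, let $r$ lie $k$ cells from the anchored end $s$. Then
$$\lambda_n(r\mid I)=a(s)\bar h^3\,\frac{z_ku_{m-k}}{u_m}\,e^{O(\ell^\theta)},$$
and Eq. (3) gives $\Lambda_n(I)=f_n(I)e^{O(\ell^\theta)}$.

With Lemma 1, three properties follow.

- **(P1)** For all three types, $\lambda_n(r\mid I)=h_r(\lambda(r\mid I)+o(1))$, uniformly on gaps longer than any fixed $\ell_0$.
- **(P2)** For inner and outer gaps, $\lambda_n(r\mid I)/\Lambda_n(I)\le C/m$.
- **(P3)** For all active gaps, $\Lambda_n(I)=f_n(I)e^{O(\varepsilon_I)}$. For whole gaps, this follows from (P1).

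Combining (P3) with Proposition 2(c) gives a constant $C_0$ such that
$$\sum_Ie^{-C_0\varepsilon_I}\Lambda_n(I)\le\mathcal L_n(B)\le\sum_Ie^{C_0\varepsilon_I}\Lambda_n(I).\tag{15}$$
Letting $n\to\infty$ gives the same bounds for $\Lambda$ and $\mathcal L$, for every finite set $B$ of interior points.

**Step 3: an exact representation.** Start from $\emptyset$ and add players at the rates $\lambda_n$. Define $R_n$ as in Eq. (6), with $\Lambda_n$ and $\mathcal L_n$. Its integrand vanishes once all players have been added.

The product of the rates $\lambda_n$ along a complete ordering does not depend on that ordering. Indeed, each factor $a(r)h_r$ occurs once. The factors $Z_n$ telescope, leaving only the initial and final gaps.

Multiplying the density of a trajectory by $e^{R_n}$ replaces the total jump rate by $\mathcal L_n(B_j)$ in each exponential holding factor. Integrating over the holding times leaves a constant multiple of $\prod_j\mathcal L_n(B_j)^{-1}$. By Eq. (2),
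$$\mathrm{PME}_n(A)=\frac{\mathbb E\big[e^{R_n}\mathbf 1\{r_1\in A\}\big]}{\mathbb E\,e^{R_n}}.\tag{16}$$

**Step 4: uniform moment bounds.** This step applies to the discrete and continuous processes alike, and the index $n$ is dropped.

Put $\Theta(I)=M_i\varepsilon_I$, with $i=0,1,2$ for inner, outer and whole gaps. Let $\Theta(B)$ be the sum over all gaps of $B$. It is uniformly bounded, since $2\theta>1$. Let $\Delta_I=\Theta(I')+\Theta(I'')-\Theta(I)$, with the cut drawn proportionally to the rates. The constants $M_i$ can be chosen so that
$$\mathbb Ee^{\Delta_I}\le e^{-2C_0\varepsilon_I}.\tag{17}$$

To see this, let $\bar\varepsilon$ bound all the $\varepsilon_I$. For an inner gap, $\Delta_I=-M_0\varepsilon_I\zeta$, with
$$\zeta=1-(|I'|/\ell)^{2\theta}-(|I''|/\ell)^{2\theta}.$$
By (P2), or by Step 1 in the continuous case, $\mathbb P(\zeta\le\eta)\to0$ uniformly as $\eta\to0$. Jensen's inequality gives
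$$\mathbb Ee^{\Delta_I}\le\big(\mathbb Ee^{-M_0\bar\varepsilon\zeta}\big)^{\varepsilon_I/\bar\varepsilon},$$
so a large $M_0$ suffices.

For an outer gap with outer piece $I''$, one has $\Delta_I\le\varepsilon_I(CM_0-M_1\zeta)$, with $\zeta=1-(|I''|/\ell)^{1/2}$. The same argument fixes $M_1$. For whole gaps, $M_2=2M_1+2C_0$ suffices.

By Eq. (17), $\mathbb E\Delta_I\le-2C_0\varepsilon_I$. Dynkin's formula for $\Theta$ and Eq. (15) then give, from any starting set $B$,
$$\mathbb E|R|\le C\,\mathbb E\int_0^\infty\sum_I\varepsilon_I\Lambda(I)\,d\tau\le C\,\Theta(B).\tag{18}$$
In particular, the integral defining $R$ converges absolutely.

Let $R(\tau)$ be this integral up to time $\tau$, and let $\gamma=1+e^{-C_0\bar\varepsilon}>1$. By Eqs. (15) and (17), the drift of $\exp(\gamma R(\tau)+\Theta(B_\tau))$, divided by its value, is at most
$$\sum_I\Lambda(I)\Big[\gamma\big(1-e^{-C_0\varepsilon_I}\big)-\big(1-e^{-2C_0\varepsilon_I}\big)\Big]\le0.$$
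This process is thus a supermartingale, and Fatou's lemma yields
$$\mathbb Ee^{\gamma R}\le e^{\Theta(B)}\le C.\tag{19}$$

**Step 5: passage to the limit.** Fix $j$. By (P1) and induction, the positions and times of the first $j$ discrete jumps converge in law to those of the continuous process. The limiting positions are almost surely distinct and interior. By Proposition 2(a), the integrals defining $R_n$, stopped at the $j$-th jump, converge jointly with them.

By Eq. (18), the rest of the integral has mean absolute value at most $C\,\mathbb E\Theta(B^{(j)})$, where $B^{(j)}$ is the set after $j$ jumps. As $n\to\infty$, this bound tends to its value for the continuous process.

For that process, $\varepsilon_I\Lambda(I)\ge c\ell^5$. So Eq. (18) forces the largest gap length, which is nonincreasing, to tend to zero almost surely. Since $2\theta>1$ and there are boundedly many outer gaps, $\mathbb E\Theta(B^{(j)})\to0$ as $j\to\infty$.

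It follows that $(r_1,R_n)$ converges in law to $(r_1,R)$. By Eq. (19), the variables $e^{R_n}$ are uniformly integrable. The limiting first point has a density, so Eq. (16) gives
$$\mathrm{PME}_n(A)\longrightarrow\frac{\mathbb E\big[e^R\mathbf 1\{r_1\in A\}\big]}{\mathbb E\,e^R}.$$
The right side was defined without any grid. Integrating over the first holding time, with $\mathcal L(\emptyset)=\mathbb V(Y)$, identifies it with the integral over $A$ of the density in Eq. (7).

Finally, Eq. (19) gives $H\le C$, while Eq. (18) and Jensen's inequality give $H\ge c$. So $p(r)$ is comparable to $\lambda(r\mid W)$ on each window $W=[s,t]$. By Eq. (5), this rate is comparable to $(r-s)^{b_s-1}(t-r)^{b_t-1}$. ∎
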